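\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[margin=2.9cm]{geometry}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{Th}{Theorem}[section]
\newtheorem{lemma}[Th]{Lemma}
\newtheorem{Cor}[Th]{Corollary}
\newtheorem{proposition}[Th]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[Th]{Definition}
\newtheorem{Rem}[Th]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\jb}[1]{\langle #1\rangle}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[The price of separation]{The price of separation: minimax denoising of multi-component images with missing data}
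\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Geometric separation, inpainting, denoising, cluster coherence, minimax risk, wavelets, shearlets, Gabor frames}

\begin{abstract}
Guarantees for geometric separation and inpainting usually bound the sum of the errors of all components when the cluster coherence is small. We ask how well one prescribed component can be recovered, by any method, from incomplete data in Gaussian white noise of level $\sigma$. We answer this in two settings.

First, we consider at one scale any fixed number of components that are sparse in a Gabor system, a wavelet system, or shearlet systems of distinct anisotropies. The sparsities are positive powers of the frequency and obey the pairwise uncertainty principle with a power to spare. The missing strip is sufficiently narrow, is transversal to the shearlets, and avoids the wavelets. Then the minimax risk of a $k$-sparse component is $\sigma^2k(1+\mu^2)$ up to subpolynomial factors. Here $\mu$ is the cluster coherence of the other components with its system, and $\mu$ may be large.

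Second, we consider a fixed number of independent random orthonormal bases of $\R^d$, with at least half of the dimensions observed and total sparsity at most $d/\log^7d$. We find the risk of each component up to constants. The cost of separation is now additive, and no choice of bases gives a smaller order.
\end{abstract}

\maketitle

\section{Introduction}

An image often consists of several layers, of which only one is of interest. An astronomer may want to measure a few point sources lying among filaments and an oscillating background, in a frame that is noisy and partly lost. If the desired layer had $k$ significant coefficients and were observed alone in white noise of level $\sigma$, thresholding would recover it with squared error about $\sigma^2k$. The question of this paper is how much more has to be paid because the other layers are present.

The mathematical theory of geometric separation began with Donoho and Kutyniok \cite{DK}, who introduced cluster coherence in order to separate points from curves by $l_1$ minimization. Their method was carried over to cartoon and texture \cite{Ku}, to inpainting \cite{KKZ,GK}, and to both tasks at once \cite{DLK}. Do \cite{Do} extended it to $N$ components, proposed to treat separation, inpainting and denoising together, and applied this to points, a line segment and texture. These results are sufficient conditions for particular algorithms. Their $l_1$ guarantees require a cluster coherence below $1/2$ and control the sum of all errors. In \cite{Do} the noise must have small $l_1$ norm in one of the frames, which excludes white noise. Stability estimates such as \cite{SB} admit general bounded noise, but give no lower bounds for arbitrary methods.

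We determine the minimax risk $\cE_m$ of the $m$-th component separately. Our main result, Theorem \ref{th:geo}, concerns $N$ components at frequency $R=2^{2j}$, each with $k_m$ significant coefficients in its own Gabor, shearlet or wavelet system. Suppose that the $k_m$ are positive powers of $R$ satisfying the pairwise uncertainty condition \eqref{eq:UP}. Suppose also that the missing strip satisfies the width condition \eqref{eq:gap}, is transversal to the shearlets and avoids the wavelets. Then
\begin{equation}\label{eq:intro1}
\cE_m=\sigma^2k_m\,(1+\mu_m^2)\,R^{o(1)},
\end{equation}
where $\mu_m$ is the cluster coherence of the other components with the $m$-th system. Thus cluster coherence is the factor by which the best possible method amplifies the noise. Recovery remains possible far beyond $\mu_m<1/2$, and it breaks down when \eqref{eq:UP} is strictly violated. For finitely many points and line segments together with a texture of Gabor atoms, the lines are denoised at no polynomial cost up to $2^j$ texture atoms, and not beyond (Corollary \ref{cor:phys}). This is the exponent that appears as a hypothesis in \cite{Do}.

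Our second result, Theorem \ref{th:bases}, shows that components in general position behave differently. Take $N$ independent random orthonormal bases of $\R^d$, observe at least half of the dimensions, and let $k=\sum_m k_m\le d/\log^7d$. Then, with high probability,
\begin{equation}\label{eq:intro2}
\cE_m\asymp\sigma^2\Big(D_m+\frac{k^2}{d\,\log\big(e+k^2/(dD_m)\big)}\Big),\qquad D_m=k_m\log\frac{ed}{k_m}.
\end{equation}
The lower bound holds for all orthonormal bases. The estimators behind \eqref{eq:intro1} and \eqref{eq:intro2} search over supports, and we make no claim about their running time.

The closest earlier results come from robust statistics, where there are two components and one of them consists of spikes. Kotekal and Gao \cite{KG} found the exact rate for estimating a constant vector under sparse mean shifts, including the logarithm in the denominator. Diakonikolas, Gao, Kane, Pensia and Xie \cite{DGKPX} obtained a rate of the shape \eqref{eq:intro2} for regression on Gaussian covariates with contaminated responses. Dalalyan and Thompson \cite{DT} gave upper bounds without this logarithmic gain for a sparse regression vector. Square-root sparsity thresholds also occur for confidence intervals with random design \cite{CG}, and for $l_\infty$ recovery when the noise may depend on the design \cite{CLTZ}.

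With three or more components there is a further difficulty. The interfering components must also be separated from each other, and their errors could propagate from one to the next. Formula \eqref{eq:intro1} shows that such propagation can be avoided.

We use several known ideas. The lower bounds rest on moment matching, as in \cite{LNS,CL}. Algorithm \ref{alg} measures residuals in the maximum norm, like the Dantzig selector \cite{CT}. The upper bound in \eqref{eq:intro2} combines debiasing \cite{ZZ}, Kashin representations \cite{LV}, estimation through characteristic functions \cite{CJ,KG}, and fitting to many linear functionals \cite{JN}.

\subsection{Outline}
Section \ref{sec:form} states the problem and the algorithm. Section \ref{sec:hide} develops the tools for the lower bounds. Orthonormal bases are treated in Section \ref{sec:bases}, and geometric components in Section \ref{sec:geo}. Section \ref{sec:end} lists what remains open.

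\section{Mathematical formulation}\label{sec:form}

\subsection{Notation and definitions}
Let $\cH$ be a separable Hilbert space and let $Z$ be standard Gaussian white noise on $\cH$. For this purpose a complex space is regarded as a real one with inner product $\operatorname{Re}\ip{\cdot}{\cdot}$. For a family $\Phi=(\phi_i)$ we write $\Phi$ and $\Phi^*$ for the synthesis and analysis operators. We use the cluster coherence of \cite{DK},
\[
\mu_c(\Lambda,\Phi;\Psi)=\sup_{i'}\sum_{i\in\Lambda}|\ip{\phi_i}{\psi_{i'}}|.
\]
A vector is $k$-sparse if it has at most $k$ nonzero entries. We put $\jb{x}=(1+|x|^2)^{1/2}$. The number $N\ge2$ is fixed, and constants in $\lesssim$ and $\asymp$ may depend on it. We use the inequalities $\mathrm{TV}\le\frac12\sqrt{\chi^2}$ and $\mathrm{KL}\le\chi^2$ between the total variation distance and the Kullback--Leibler and chi-square divergences.

\subsection{Problem of separation, inpainting and denoising}
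Let $\cH=\cH_K\oplus\cH_M$ be the splitting into a known and a missing subspace, with orthogonal projections $P_K$ and $P_M$. Given classes $\cC_1,\dots,\cC_N\subset\cH$ containing $0$, we observe
\[
Y=P_K(f_1+\dots+f_N+\sigma Z),\qquad f_n\in\cC_n.
\]

\begin{definition}
The \emph{minimax risk of the $m$-th component} is
\[
\cE_m=\inf_{f^\star}\ \sup_{f_1\in\cC_1,\dots,f_N\in\cC_N}\E\|f^\star(Y)-f_m\|^2,
\]
where the infimum runs over all estimators.
\end{definition}

By Jensen's inequality we may allow randomized estimators. Removing the mask can only decrease $\cE_m$, so all lower bounds will be proved for $P_K=\mathrm{Id}$. We use three standard facts, see \cite[Chapter 2]{Ts}.
\begin{enumerate}[label=(F\arabic*)]
\item\label{F1} Suppose that two random admissible tuples $(f_1,\dots,f_N)$ have $f_m=0$ and $f_m=u$, respectively. If the two laws of $Y$ are within $1/2$ in total variation, then $\cE_m\ge\|u\|^2/16$.
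\item\label{F2} Suppose that $J\ge16$ laws $P_i$ satisfy $\mathrm{KL}(P_i\|Q)\le\frac14\log J$ for some law $Q$. Then every test between them has average error probability at least $1/2$.
\item\label{F3} Suppose that $\cC_m$ contains all sums $\sum_{i\le r}\pm\sigma a_i$, and that the eigenvalues of the Gram matrix of $a_1,\dots,a_r$ are $\asymp1$. Then $\cE_m\gtrsim\sigma^2r$.
\end{enumerate}

\subsection{Recovery via sparse fitting}
Let $\Phi_m$ be a Bessel sequence with bound $1$, and let $I_m$ be a finite set of its indices, called admissible. For $\Lambda\subset I_m$ put
\[
\Delta_\Lambda(f)=\Big(\|f\|^2-\sum_{i\in\Lambda}|\ip{f}{\phi^m_i}|^2\Big)^{1/2}.
\]
This is a seminorm in $f$, and it decreases as $\Lambda$ grows. We define
\begin{equation}\label{eq:class}
\cC_m=\{f\in\cH:\ \Delta_\Lambda(f)\le\sigma\text{ for some }\Lambda\subset I_m,\ |\Lambda|\le k_m\}.
\end{equation}
For a Parseval frame $\Delta_\Lambda(f)=\|\one_{\Lambda^c}\Phi_m^*f\|_2$. In that case $\cC_m$ contains every signal that is $\sigma$-relatively sparse with respect to such a $\Lambda$ in the sense of \cite{DK,Do}. In the rest of this subsection all indices are restricted to the sets $I_m$.

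\medskip
\begin{algorithm}[H]
\SetAlgoLined
\KwData{the observation $Y$, systems $\Phi_1,\dots,\Phi_N$, sparsities $k_1,\dots,k_N$.}
\textbf{Compute:} a minimizer $c^\star$ of $\max_m\|r_m(c)\|_\infty$ over all $c=(c_1,\dots,c_N)$ in which each $c_m$ is $k_m$-sparse, where
\[
r_m(c)=\Phi_m^*\Big(Y-P_K\sum_{n}\Phi_nc_n+\Phi_mc_m\Big)-c_m.
\]
\KwResult{the components $f_m^\star=\Phi_mc_m^\star$.}
\caption{\label{alg}Sparse fitting in the maximum norm}
\end{algorithm}
\medskip

Let $G_{mn}$ be the matrix with entries $|\ip{P_K\phi^m_i}{\phi^n_{i'}}|$ for $m\ne n$, and $|\ip{P_M\phi^m_i}{\phi^m_{i'}}|$ for $m=n$.

\begin{lemma}\label{lem:alg}
Let $f_m\in\cC_m$ for all $m$. There are random nonnegative vectors $e_m$, supported on sets $S_m\subset I_m$ with $|S_m|\le2k_m$, and a random number $\tau$ with $\E\tau^2\lesssim\sigma^2\log(2\sum_m|I_m|)$, such that
\begin{equation}\label{eq:entry}
e_m\le\one_{S_m}\Big(\tau+\sum_{n=1}^NG_{mn}e_n\Big)\quad\text{entrywise},
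\end{equation}
and $\|f_m^\star-f_m\|\le\sigma+\sqrt{2k_m}\,\|e_m\|_\infty$.
\end{lemma}

\begin{proof}
Choose $\Lambda_m$ as in \eqref{eq:class} and put $c_m=\one_{\Lambda_m}\Phi_m^*f_m$. Since $0\le\mathrm{Id}-\Phi_m\one_{\Lambda_m}\Phi_m^*\le\mathrm{Id}$, we have $\|f_m-\Phi_mc_m\|\le\sigma$. The Bessel bound gives $\|\Phi_m^*f_m-c_m\|_2\le\sigma$. Hence
\[
\|r_m(c)\|_\infty\le(N+2)\sigma+\sigma\|\Phi_m^*P_KZ\|_\infty,
\]
and $\tau=2\max_m\|r_m(c)\|_\infty$ has the required second moment. With $z=c^\star-c$,
\[
r_m(c^\star)-r_m(c)=-z_m+\Phi_m^*P_M\Phi_mz_m-\sum_{n\ne m}\Phi_m^*P_K\Phi_nz_n.
\]
By minimality the left side is bounded by $\tau$ in each entry. Take $e_m=|z_m|$.
\end{proof}

\section{Hiding a signal behind a sparse component}\label{sec:hide}

In noise, a few randomly placed coefficients can mask a dense signal of considerable energy. We first prove a scalar statement. It is important for Section \ref{sec:bases} that the reference law $\pi_0$ below does not depend on the shift $v$. Let $\varphi$ denote the standard normal density.

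\begin{lemma}\label{lem:scalar}
For every integer $L\ge2$ there is a probability measure $\beta$ on $[-\sqrt L/4,\sqrt L/4]$ with the following property. Let $0<q\le1$ and $\pi_0=(1-q)\delta_0+q\beta$. For every $v\in\R$ there is a probability measure $\pi$ on the same interval such that
\[
\pi(\R\setminus\{v\})\le4q+512\,Lv^2/q,\qquad \chi^2(\pi*\varphi\,\|\,\pi_0*\varphi)\le2q^24^{-L}.
\]
\end{lemma}

\begin{proof}
Put $a=\sqrt L/4$ and $T=L/a=4\sqrt L$, so that $1/T\le a$. Let $P(z)=\sum_{r\le L}p_rz^r$ be a real polynomial bounded by $1$ on $[-a,a]$. The Bernstein--Walsh inequality gives, for complex $z$,
\[
|P(az)|\le\big(|z|+\sqrt{1+|z|^2}\big)^L\le e^{L|z|}.
\]
Cauchy's estimate on the circle of radius $2/T$ then yields $|p_r|\le e^2(T/2)^r$. By the Hahn--Banach theorem there are signed measures $\nu_r$ on $[-a,a]$, of total variation at most $e^2(T/2)^r$, such that $\int P\,d\nu_r=p_r$ for all $P$ of degree at most $L$.

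The measure $\sum_{r=2}^LT^{-r}|\nu_r|$ is nonzero and has mass less than $4$. Let $\beta$ be its normalization. For $|u|\le1/T$ the measure $\rho_u=\sum_{r=2}^Lu^r\nu_r$ satisfies
\begin{equation}\label{eq:rho}
|\rho_u|\le4T^2u^2\beta,\qquad\int P\,d\rho_u=P(u)-P(0)-uP'(0)\quad(\deg P\le L).
\end{equation}

Put $w=q+8T^2v^2/q$. The first assertion then reads $\pi(\R\setminus\{v\})\le4w$, so for $w>1/4$ we may take $\pi=\pi_0$. Let $w\le1/4$ and put $s=-(1-q-w)v/w$. Since $w\ge T|v|$, both $|v|$ and $|s|$ are at most $|v|/w\le1/T$. Define
\[
\rho=(1-q-w)\rho_v+w\rho_s,\qquad \pi=(1-q-w)\delta_v+w\delta_s+q\beta-\rho.
\]
By \eqref{eq:rho} we have $|\rho|\le(8T^2v^2/w)\beta\le q\beta$. Thus $\pi\ge0$ and $\pi(\{v\})\ge1-q-w\ge1-2w$. By \eqref{eq:rho} and the choice of $s$, the measures $\pi$ and $\pi_0$ have the same moments of orders $0,\dots,L$. In particular $\pi$ is a probability measure.

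For $r>L$, the $r$-th moment $m_r$ of $\pi-\pi_0$ satisfies
\[
|m_r|\le(v^2+ws^2)T^{2-r}+qa^r\le2qa^r.
\]
We have $\pi_0*\varphi\ge\frac34\varphi$. The Hermite expansion of $((\pi-\pi_0)*\varphi)/\varphi$ therefore gives
\[
\chi^2\le\frac43\sum_{r>L}\frac{m_r^2}{r!}\le\frac{16}3q^2\sum_{r>L}\Big(\frac{eL}{16r}\Big)^r\le2q^24^{-L}.\qedhere
\]
\end{proof}

The first consequence hides one signal behind an arbitrary system of atoms.

\begin{proposition}\label{prop:one}
There is an absolute constant $c_1>0$ with the following property. Let $a_1,\dots,a_p\in\cH$ have norm at most $1$, let $k\ge1$ be an integer, and let $v\in\R^p$ satisfy $\|v\|_1\le c_1\sigma k/\sqrt{\log2k}$. Then there are random $k$-sparse vectors $X,X'$, with entries bounded by $\sigma k$, such that the laws of
\[
\sum_iX_ia_i+\sigma Z\qquad\text{and}\qquad\sum_i(v_i+X_i')a_i+\sigma Z
\]
are within $3/10$ in total variation.
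\end{proposition}

\begin{proof}
Assume $\sigma=1$. Put $L=\lceil\log_2k\rceil+2$ and $q_i=\sqrt L|v_i|$. For small $c_1$ we have $\sum q_i\le10^{-4}k$. We choose all coordinates independently. If $q_i=0$ or $q_i>1$, let $X_i=0$ and $X_i'=-v_i$. Otherwise let $X_i\sim\pi_0$ and $v_i+X_i'\sim\pi$, with the measures of Lemma \ref{lem:scalar} for $(q_i,v_i)$.

In all cases $X_i$ and $X_i'$ are nonzero with probability at most $516q_i$, and they are bounded by $|v_i|+\sqrt L/4\le k$. After adding an independent standard normal variable, $X_i$ and $v_i+X_i'$ are within $q_i2^{-L}$ in total variation.

Now replace $X_i$ by $v_i+X_i'$, one index at a time. It suffices to work in the span of the atoms. Since $\|a_i\|\le1$, the noise there has the law of $\zeta a_i+Z'$, where $\zeta$ is standard normal and $Z'$ is an independent Gaussian vector. So the $i$-th replacement changes the law of the sum by at most $q_i2^{-L}$, and all replacements together change it by at most $1/10$.

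By Markov's inequality, each of $X,X'$ fails to be $k$-sparse with probability at most $1/10$. Replace it by $0$ on that event.
\end{proof}

The second consequence hides a whole Euclidean ball behind an orthonormal basis.

\begin{proposition}\label{prop:ball}
There is an absolute constant $c_2>0$ with the following property. Let $\Phi$ be an orthonormal basis of $\R^d$, and let $1\le k\le d$ and $L\ge2$ be integers. There is a law $Q$ on $\R^d$ such that for every $u$ with $\|u\|^2\le c_2\sigma^2k^2/(dL)$ there is a random vector $X$ with
\[
\PP(X\text{ is $k$-sparse})\ge\tfrac9{10},\qquad\mathrm{KL}\big(\mathrm{law}(u+\Phi X+\sigma Z)\,\|\,Q\big)\le4^{-L}k^2/d.
\]
\end{proposition}

\begin{proof}
Assume $\sigma=1$ and use coordinates with respect to $\Phi$. Let $q=k/(80d)$ and $Q=(\pi_0*\varphi)^{\otimes d}$. Let the $u_i+X_i$ be independent, with the laws $\pi$ given by Lemma \ref{lem:scalar} for $v=u_i$. If $c_2$ is small, the expected number of nonzero entries of $X$ is at most $4dq+512L\|u\|^2/q\le k/10$. The divergence is at most $2dq^24^{-L}$.
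\end{proof}

\section{Sharp risk for unions of orthonormal bases}\label{sec:bases}

In this section $\cH=\R^d$, the $\Phi_m$ are orthonormal bases, and $\cC_m$ consists of all $\Phi_mx$ with $x$ exactly $k_m$-sparse, where $k_m\ge1$. Put
\[
k=\sum_mk_m,\qquad D_m=k_m\log\frac{ed}{k_m},\qquad\Gamma_m=e+\frac{k^2}{dD_m}.
\]

\begin{Th}\label{th:bases}
There are $c,C,d_0>0$, depending only on $N$, such that the following holds for $d\ge d_0$.
\begin{enumerate}[label=(\roman*)]
\item For all orthonormal bases, all $\cH_K$, all sparsities with $k\le d/\log^7d$ and all $m$,
\[
\cE_m\ge c\,\sigma^2\Big(D_m+\frac{k^2}{d\log\Gamma_m}\Big).
\]
\item Fix $\cH_K$ of dimension at least $d/2$, and let the bases be independent and Haar distributed. With probability at least $1-1/d$, for all sparsities with $k\le d/\log^7d$ and all $m$,
\[
\cE_m\le C\sigma^2\Big(D_m+\frac{k^2}{d\log\Gamma_m}\Big).
\]
\end{enumerate}
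\end{Th}

The quantity $\sigma^2D_m$ is the order of the risk when the $m$-th component is observed alone. In the setting of (ii), separation therefore costs only a constant factor exactly when $k^2\lesssim dD_m$.

\subsection{The lower bound}
\begin{proof}[Proof of Theorem \ref{th:bases} (i)]
We use the sparse Varshamov--Gilbert lemma \cite[Lemma 4.14]{RH}. Since $k_m\le d/8$, it provides $J$ unit vectors $u_i\in\cC_m$ at mutual distance at least $1/\sqrt2$, with $\log J\ge\frac18k_m\log(1+d/(2k_m))\gtrsim D_m$. For large $d$ we have $J\ge16$. Applying \ref{F2} to the signals $\sigma(\frac12\log J)^{1/2}u_i$ gives $\cE_m\gtrsim\sigma^2D_m$.

If $k_m\ge k/2$, then $k^2/d\le4D_m$ and we are done. Otherwise $k_n\ge k/(2N)$ for some $n\ne m$. Let $L\ge2$ be the least integer with $4^{-L}k_n^2/d\le\frac14\log J$. Then $L\lesssim\log\Gamma_m$. Put $\lambda^2=c_2\sigma^2k_n^2/(dL)$.

Under the $i$-th hypothesis let $f_m=\lambda u_i$ and $f_n=\Phi_nX$, with $X$ from Proposition \ref{prop:ball}, and let the other components vanish. By \ref{F2}, for any estimator there is an $i$ for which the error is at least $\lambda/\sqrt8$ with probability at least $1/2$. With probability at least $2/5$ this happens while $f_n\in\cC_n$. Hence $\cE_m\ge\lambda^2/20$.
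\end{proof}

\subsection{The upper bound}
Let $d'=\dim\cH_K$, $p=Nd$ and $A=\sqrt{d/d'}\,P_K[\Phi_1|\cdots|\Phi_N]$. Then $\|A\|^2\le2N$, and the columns of $A$ have norms $s_i\le\sqrt2$. Let $\delta_s$ be the largest operator norm of a principal submatrix of $A^*A-\mathrm{Id}$ of size at most $s$. The next lemma follows \cite{BDDW,LV}.

\begin{lemma}\label{lem:rip}
With probability at least $1-1/d$ we have $\delta_s\lesssim(s\log(ep/s)/d)^{1/2}$ for all $s\le p$. On this event every unit vector $g\in\R^p$ can be written as
\begin{equation}\label{eq:kashin}
g=A^*w+r,\qquad w\in\cH_K,\quad\|w\|\lesssim1,\quad\|r\|_\infty\lesssim d^{-1/2}.
\end{equation}
\end{lemma}

\begin{proof}
For a fixed unit vector $x$, the number $\|Ax\|$ is a bounded $\sqrt2$-Lipschitz function of $N$ independent uniform points of the sphere, and $\E\|Ax\|^2=1$. Concentration on the sphere gives $\PP(|\|Ax\|^2-1|>t)\le Ce^{-cdt^2}$. The first claim follows from a union bound over $s$, over the $\binom ps$ supports, and over $\frac14$-nets with $9^s$ points.

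Choose $s\asymp d$ with $\delta_s\le3/4$. Given $v$, let $S$ index its $s$ largest entries. Then $\|v_{S^c}\|_2\le\|v\|_1/\sqrt s$ and $\|v_S\|_2\le2\|Av\|+2\|A\|\|v_{S^c}\|_2$. Thus
\[
\|v\|_2\lesssim\|Av\|+d^{-1/2}\|v\|_1.
\]
Extending the functional $(Av,v)\mapsto\ip gv$ by the Hahn--Banach theorem gives \eqref{eq:kashin}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:bases} (ii)]
We work on the event of Lemma \ref{lem:rip}. Add and subtract an independent copy of the noise, and measure amplitudes in units of $\sigma\sqrt{2d/d'}\le2\sigma$. We then observe $Y'=Ax+Z'$ and $Y''=Ax+Z''$, where $x=(x_1,\dots,x_N)$ collects the coefficients and $Z',Z''$ are independent standard Gaussian vectors in $\cH_K$. We write $x(i)$ for the entries of $x$.

\emph{Step 1: a first estimate.} Let $\hat x$ minimize $\|Y'-A\hat x\|$ among $k$-sparse vectors, and put $z=x-\hat x$. From $\|Az\|^2\le2|\ip{A^*Z'}z|$ and $\delta_{2k}\le1/2$ we obtain $\|z\|\lesssim\sqrt k\,\|A^*Z'\|_\infty$. Hence
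\begin{equation}\label{eq:pilot}
(\E\|z\|^6)^{1/6}\lesssim\sqrt{k\log d}.
\end{equation}
Next put
\[
\tilde x=\hat x+A^*(Y''-A\hat x)=x+b+A^*Z'',\qquad b=(A^*A-\mathrm{Id})z.
\]

\emph{Step 2: linear functionals.} Let $T^2=\frac14\log\Gamma_m$, so that $\frac14\le T^2\lesssim\log d$. For a unit vector $g$, decomposed as in \eqref{eq:kashin}, define
\[
\vartheta_g=\ip w{Y''}+\sum_ir_i\Big(\tilde x(i)-e^{T^2s_i^2/2}\,\frac{\sin(T\tilde x(i))}T\Big).
\]
Condition on $Y'$. Since $\|r\|_2\lesssim1$, the number $\vartheta_g$ is a function of $Z''$ with Lipschitz constant $\lesssim e^{T^2}=\Gamma_m^{1/4}$. With $F(u)=u-\sin(Tu)/T$, its conditional mean is $\ip{A^*w}x+\sum_ir_iF(x(i)+b_i)$. This differs from $\ip gx$ by at most $Cd^{-1/2}\,\Xi$, where
\[
\Xi=\sum_i|F(x(i)+b_i)-x(i)|
\]
does not depend on $g$.

\emph{Step 3: the bias.} We have $|F(u)-u|\le1/T$ and $|F(u)|\le\min(2|u|,T^2|u|^3)$. Let $S$ consist of $\supp x$ and the indices of the $k$ largest $|b_i|$. Put $\delta=\delta_{4k}\lesssim\log^{-3}d$. Then $\|b_S\|_2\le\delta\|z\|$, and therefore $|b_i|\le\delta\|z\|/\sqrt k$ for $i\notin S$. Also $\|b\|_2\lesssim\|z\|$. It follows that
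\[
\Xi\le\frac kT+2\|b_S\|_1+T^2\sum_{i\notin S}|b_i|^3\lesssim\frac kT+\delta\sqrt k\,\|z\|+\frac{T^2\delta\|z\|^3}{\sqrt k}.
\]
By \eqref{eq:pilot}, $(\E\,\Xi^2)^{1/2}\lesssim k/T+k/\sqrt{\log d}\lesssim k/T$.

\emph{Step 4: the component.} For every set of $2k_m$ indices in the $m$-th block, take a $\frac12$-net of the unit vectors supported on it. The union $\mathcal G$ of these nets satisfies $\log|\mathcal G|\lesssim D_m$. Gaussian concentration and Steps 2 and 3 give
\[
\E\max_{g\in\mathcal G}|\vartheta_g-\ip gx|^2\lesssim\Gamma_m^{1/2}D_m+\frac{k^2}{dT^2}\lesssim D_m+\frac{k^2}{d\log\Gamma_m},
\]
where we used $\Gamma_m^{1/2}\le\Gamma_m/\log\Gamma_m$. Let $x_m^\star$ minimize $\max_{g\in\mathcal G}|\vartheta_g-\ip g{x_m^\star}|$ among $k_m$-sparse vectors in the $m$-th block. Then
\[
\|x_m^\star-x_m\|\le2\max_{g\in\mathcal G}|\ip g{x_m^\star-x_m}|\le4\max_{g\in\mathcal G}|\vartheta_g-\ip gx|.
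\]
So $\Phi_mx_m^\star$ has the asserted risk.
\end{proof}

\section{Sharp risk for geometric components}\label{sec:geo}

Let $\cH=L^2(\R^2;\mathbb C)$ and $\hat f(\xi)=\int f(x)e^{-2\pi ix\cdot\xi}dx$. As in \cite{DK,KKZ,Do}, we work at one scale $j$ and let $j\to\infty$. We put $R=2^{2j}$. The projection $P_M$ is multiplication by the indicator function of the strip $\{|x_1|\le h\}$, where $h=h_j\ge0$. The noise level $\sigma=\sigma_j>0$ is arbitrary. A quantity is \emph{negligible} if it is $O(R^{-\nu})$ for every $\nu$. Constants may depend on the windows and on fixed exponents, but not on $j$.

\subsection{Sparse representations}
We use a family of systems indexed by $t\in\{-1\}\cup[0,1]$. Each system has finitely many frequency tiles $\theta$. A tile carries affine coordinates $\eta=\eta_\theta(\xi)$ with $d\xi=A^2d\eta$, where $A=R^{(1+t)/2}$. Its atoms are
\[
\hat\phi_{\theta,p}(\xi)=\frac1{2A}\,\omega(\eta)\,e^{-\pi ip\cdot\eta},\qquad p\in\Z^2,
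\]
with a smooth window $0\le\omega\le1$ supported in $[-1,1]^2$.
\begin{itemize}
\item \emph{Gabor system, $t=-1$.} Here $\theta\in\Z^2$, $|\theta|_\infty\le R$ and $\eta=\xi-\theta$. The window satisfies $\sum_{\theta\in\Z^2}\omega(\cdot-\theta)^2=1$.
\item \emph{Shearlets, $0\le t<1$.} Here $\theta\in\Z$, $|\theta|\le2R^{1-t}$, and
\[
\eta=(R^{-t}\xi_1+\theta\xi_2/R,\ \xi_2/R),\qquad\omega(\eta)=V(\eta_2)\,\upsilon(\eta_1/\eta_2).
\]
The smooth function $V$ is supported in $\frac1{40}\le|\eta_2|\le1$ and equals $1$ on $\frac1{20}\le|\eta_2|\le\frac12$. The smooth function $\upsilon$ is supported in $[-1,1]$ and satisfies $\sum_{\theta\in\Z}\upsilon(\cdot+\theta)^2=1$. Both take values in $[0,1]$.
\item \emph{Wavelets, $t=1$.} There is one tile, $\theta=0$, with $\eta=\xi/R$. The window vanishes near $0$ and equals $1$ on $\frac1{16}\le|\eta|_\infty\le\frac12$.
\end{itemize}
A Gabor atom is $\frac12e^{2\pi i\theta\cdot x}\check\omega(x-p/2)$. For $t\ge0$ we have
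\begin{equation}\label{eq:space}
\phi_{\theta,p}(x)=\tfrac A2\,\check\omega\big(R^tx_1-p_1/2,\ Rx_2-\theta R^tx_1-p_2/2\big).
\end{equation}
The shearlets are thus one scale and one cone of a system with variable anisotropy, as in \cite{GK}. They have length $R^{-t}$, width $R^{-1}$ and slope at most $2$, so they are transversal to the strip. The value $t=1/2$ gives parabolic shearlets, and $t=0$ gives atoms adapted to line segments. In all cases
\begin{equation}\label{eq:L1}
\|\phi_{\theta,p}\|_{L^1}\lesssim A^{-1},\qquad\sup_x\sum_p|\phi_{\theta,p}(x)|\lesssim A.
\end{equation}

By Fourier series on $[-1,1]^2$, the frame operator is the Fourier multiplier $\sum_\theta\omega(\eta_\theta(\xi))^2\le1$. We call the set where it equals $1$ the \emph{core} of the system. For large $j$ the core of a shearlet system contains $\{R/20\le|\xi_2|\le R/2,\ |\xi_1|\le\frac32|\xi_2|\}$. The other two cores contain $\{R/16\le|\xi|_\infty\le R/2\}$.

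An index $(\theta,p)$ is admissible if $|p|_\infty\le R^2$. For wavelets we also require $|p_1|\ge R/8$. This keeps point singularities away from the strip, as in \cite{Do}.

\subsection{Main results}
Fix $t_1<\dots<t_N$ in $\{-1\}\cup[0,1]$ and exponents $\kappa_1,\dots,\kappa_N>0$. Let $\Phi_m$ be the system with parameter $t_m$, and let $\cC_m$ be the class \eqref{eq:class} with $k_m=\lceil R^{\kappa_m}\rceil$. Put
\[
A_m=R^{(1+t_m)/2},\qquad\mu_{mn}=R^{-|t_m-t_n|/2},\qquad\mu_m=\sum_{n\ne m}k_n\mu_{mn}.
\]
Under \eqref{eq:UP} below, $k_n\mu_{mn}$ equals $\max_{|\Lambda|\le k_n}\mu_c(\Lambda,\Phi_n;\Phi_m)$ up to a factor $R^{o(1)}$; see Remark \ref{rem:mu}.

\begin{Th}\label{th:geo}
\begin{enumerate}[label=(\roman*)]
\item Assume that
\begin{equation}\label{eq:UP}
\kappa_m+\kappa_n<|t_m-t_n|\qquad\text{for all }m\ne n,
\end{equation}
and that for some fixed $\gamma$
\begin{equation}\label{eq:gap}
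h\le R^{-\gamma},\qquad\gamma>\kappa_m+\max(t_m,0)\quad\text{whenever }t_m<1.
\end{equation}
Then, for every $m$,
\[
\cE_m=\sigma^2k_m(1+\mu_m^2)\,R^{o(1)},\qquad j\to\infty.
\]
Algorithm \ref{alg} attains the upper bound for all $m$ at once, with a power of $\log R$ in place of $R^{o(1)}$.
\item Suppose that $\kappa_m+\kappa_n>|t_m-t_n|$ for some $m\ne n$. Then for every $B$ we have $\cE_m,\cE_n\ge\sigma^2R^B$ for all large $j$, even if $h=0$.
\end{enumerate}
\end{Th}

Condition \eqref{eq:UP} says that $k_mk_n\mu_{mn}^2$ decays like a power of $R$. This is the product condition of the uncertainty principles in \cite{DS,EB}. By (i), the risk in the presence of all components has the same exponent as the largest of the two-component risks. For these systems this is a quantitative form, valid in noise, of the principle in \cite{Do} that joint separation reduces to pairs.

For example, take the three dictionaries of \cite{Do}: the Gabor system, parabolic shearlets and wavelets, with sparsities $k_G,k_S,k_W$. Under \eqref{eq:UP} and \eqref{eq:gap} their risks are, up to factors $2^{o(j)}$,
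\[
\sigma^2k_G,\qquad\sigma^2k_S\big(1+2^{-3j}k_G^2+2^{-j}k_W^2\big),\qquad\sigma^2k_W\big(1+2^{-4j}k_G^2+2^{-j}k_S^2\big).
\]

We next consider actual point and line singularities. Let $\hat F_j(\xi)=W(\xi/R)$, where $0\le W\le1$ is smooth, is supported in $\frac1{16}\le|\xi|_\infty\le\frac12$, and equals $1$ on $\frac18\le|\xi|_\infty\le\frac14$. Fix $0\ne w\in C_c^\infty(\R)$ and define
\begin{align*}
\mathcal P_y&=R^{-1/2}F_j*|x-y|^{-3/2},&&y\in[-1,1]^2,\ |y_1|\ge\tfrac18,\\
\mathcal L_{a,c}&=R^{-1/2}F_j*\big(w(x_1)\,\delta(x_2-ax_1-c)\big),&&a,c\in[-1,1],\\
\mathcal T_{\theta,p}&=F_j*\phi_{\theta,p},&&\phi_{\theta,p}\text{ a Gabor atom},\ |p|_\infty\le R.
\end{align*}
These are the components of \cite{Do}, except that the lines have unknown position and the texture may use translates of its window.

\begin{Cor}\label{cor:phys}
Fix an integer $s\ge1$ and numbers $B\ge1$, $0<\kappa<1$ and $\gamma>\kappa$. Let $h\le R^{-\gamma}$. Let the three classes consist of the combinations of at most $s$ functions $\mathcal P_y$, at most $s$ functions $\mathcal L_{a,c}$, and at most $k=\lceil R^\kappa\rceil$ functions $\mathcal T_{\theta,p}$, with coefficients of modulus at most $\sigma R^B$. Then
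\[
\cE_{\rm points}=\sigma^22^{o(j)},\qquad\cE_{\rm lines}=\sigma^2(1+2^{-2j}k^2)\,2^{o(j)},\qquad\cE_{\rm texture}=\sigma^2k\,2^{o(j)}.
\]
\end{Cor}

The proofs need two kinds of estimates.

\subsection{Estimate of the interaction between the systems}
For a vector $e=(e_{\theta,p})$ define
\[
[e]=\sum_\theta\max_p|e_{\theta,p}|,\qquad\{e\}=\max_\theta\sum_p|e_{\theta,p}|.
\]
Both norms dominate $\|e\|_\infty$, and both are at most $r\|e\|_\infty$ if $e$ is $r$-sparse. The next lemma says that errors pass from one system to another in these norms without any factor that depends on the sparsity.

\begin{lemma}\label{lem:tiles}
For $n<m$ and every $h\ge0$,
\[
[G_{mn}e]\lesssim\mu_{mn}\log R\;[e],\qquad\{G_{nm}e\}\lesssim\mu_{mn}\log R\;\{e\}.
\]
\end{lemma}

\begin{proof}
Since $G_{nm}$ is the transpose of $G_{mn}$, both bounds follow once we show, for every tile $\theta'$ of $\Phi_n$, that
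\begin{equation}\label{eq:tiles}
\sum_\theta\sup_p\sum_{p'}|\ip{P_K\phi^m_{\theta,p}}{\phi^n_{\theta',p'}}|\lesssim\mu_{mn}\log R.
\end{equation}
By \eqref{eq:L1}, each term of the sum over $\theta$ is $\lesssim A_n/A_m=\mu_{mn}$. This settles the case $t_m=1$.

Let $t=t_m\in[0,1)$. If $\Phi_n$ is a shearlet system, put $a=\theta'R^{t_n-1}$. If $\Phi_n$ is the Gabor system, note that $P_K$ preserves the range of $\xi_2$ in the spectrum. Hence all products vanish unless $|\theta_2'|\ge R/40-1$, and in that case we put $a=-\theta_1'/\theta_2'$. In both cases $|a|\lesssim1$, and the derivative $\partial=\partial_1+a\partial_2$ satisfies
\begin{equation}\label{eq:der}
\sup_x\sum_{p'}|\partial\phi^n_{\theta',p'}(x)|\lesssim R^tA_n.
\end{equation}

In the coordinates of the tile $\theta$, the symbol of $\partial$ is $2\pi iR^t(\eta_1+\ell\eta_2)$, where $\ell=aR^{1-t}-\theta$. On $\supp\omega$ we have $|\eta_1|\le|\eta_2|$ and $|\eta_2|\ge1/40$. So for $|\ell|\ge2$ the windows $\omega(\eta)/(\eta_2+\eta_1/\ell)$ form a bounded set in $C_c^\infty$. By \eqref{eq:space} we can therefore write $\phi^m_{\theta,p}=\partial\Psi$, where $\Psi$ is a Schwartz function with
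\[
\|\Psi\|_{L^1}\lesssim\frac{R^{-t}}{|\ell|A_m},\qquad\sup_{x_1}\int|\Psi(x_1,x_2)|\,dx_2\lesssim\frac1{|\ell|A_m}.
\]
Integration by parts on $\{|x_1|>h\}$ gives
\[
|\ip{P_K\phi^m_{\theta,p}}{\phi^n_{\theta',p'}}|\le\int|\Psi|\,|\partial\phi^n_{\theta',p'}|\,dx+\sum_\pm\int|\Psi\,\phi^n_{\theta',p'}|(\pm h,x_2)\,dx_2.
\]
By \eqref{eq:L1} and \eqref{eq:der}, the sum over $p'$ is $\lesssim\mu_{mn}/|\ell|$. Summing over the $O(R)$ tiles $\theta$ proves \eqref{eq:tiles}.
\end{proof}

\begin{lemma}\label{lem:mask}
Assume \eqref{eq:gap}. Let $e$ be supported on $S\subset I_m$ with $|S|\le2k_m$. For large $j$, each of the norms $\|\cdot\|_\infty$, $[\cdot]$, $\{\cdot\}$ of $\one_SG_{mm}e$ is at most half of the same norm of $e$.
\end{lemma}

\begin{proof}
Let $\varrho$ be the largest sum of the entries of a row of $G_{mm}$ over one tile. By \eqref{eq:L1}, $\varrho\lesssim A_m\max_{i\in I_m}\|P_M\phi_i^m\|_{L^1}$. This is $\lesssim hR^{\max(t_m,0)}$ if $t_m<1$. It is negligible for admissible wavelets, whose centers satisfy $|x_1|\ge1/16$. Thus $k_m\varrho\to0$.

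We have $\|G_{mm}e\|_\infty\le\varrho[e]\le2k_m\varrho\|e\|_\infty$, and hence also $[\one_SG_{mm}e]\le2k_m\varrho[e]$. Since $G_{mm}$ is symmetric, $\{G_{mm}e\}\le\varrho\|e\|_1\le2k_m\varrho\{e\}$.
\end{proof}

\subsection{Estimate of wave packets}
We say that $f$ is \emph{concentrated on $r$ indices} of a system if $\Delta_\Lambda(f)$ is negligible for an admissible set $\Lambda$ with $|\Lambda|\le r$. Since $\Delta_\Lambda$ is a seminorm, we have the following rule.
\begin{itemize}
\item[$(*)$] Consider a combination of functions that are uniformly concentrated on a total of at most $k_m$ indices of $\Phi_m$. If its coefficients are bounded by $\sigma$ times a fixed power of $R$, then it lies in $\cC_m$ for large $j$.
\end{itemize}

Call an index $(\theta,p)$ \emph{central} if $|p|_\infty\le R^2/10$ and, for wavelets, $p_1\ge R/4$. Let $\Omega=[-\frac1{32},\frac1{32}]\times[\frac5{32},\frac7{32}]$. Choose a smooth function $0\le W_0\le1$ that equals $1$ on $\Omega$ and is supported in $[-\frac1{16},\frac1{16}]\times[\frac18,\frac14]$. For any of our systems define
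\[
\hat a_{\theta,p}(\xi)=W_0(\xi/R)\,\hat\phi_{\theta,p}(\xi).
\]
These functions have norm at most $1$, and their spectra lie in the core.

The function $W_0(\xi/R)$ has bounded derivatives in the coordinates of every tile. The product $\ip{a_{\theta,p}}{\phi_{\theta',p'}}$ vanishes unless $|\theta-\theta'|_\infty\le1$. By integration by parts it decays rapidly in $p-p'$, or in $p-(p_1',\,p_2'+(\theta'-\theta)p_1')$ in the case of shearlets. Hence, for every $\epsilon>0$,
\begin{equation}\label{eq:atoms}
a_{\theta,p}\text{ is concentrated on $R^\epsilon$ indices, uniformly for central }(\theta,p).
\end{equation}
In the same way, $\ip{a_{\theta,p}}{a_{\theta,p'}}$ decays rapidly in $p-p'$.

\begin{lemma}\label{lem:packet}
Let $t<t'$ be two of our parameters, and fix $s\in(t,t')$. There is a unit vector $u$ with spectrum in $R\,\Omega$ such that the following holds for each of the two systems, with $\alpha=s-t$ and $\alpha=t'-s$, respectively. First,
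\[
\|\Phi^*u\|_\infty\lesssim R^{-\alpha/2},\qquad\|\Phi^*u\|_1\lesssim R^{\alpha/2}.
\]
Second, for every $\epsilon>0$ and large $j$ there is a set of at most $R^{\alpha+\epsilon}$ central indices outside which $\Phi^*u$ has negligible $l_1$ norm.
\end{lemma}

\begin{proof}
Put $(b_1,b_2)=(s,1)$ if $t\ge0$, and $(b_1,b_2)=\frac{1+s}{1+t'}(t',1)$ if $t=-1$. In both cases $b_1+b_2=1+s$, $0\le b_1\le t'$ and $0<b_2\le1$. Moreover $b_1>0$ if $t'=1$. Take $\chi\in C_c^\infty(-\frac1{32},\frac1{32})$ with $\|\chi\|_2=1$, and let
\[
\hat u(\xi)=R^{-(1+s)/2}\,\chi(R^{-b_1}\xi_1)\,\chi\big(R^{-b_2}(\xi_2-\tfrac3{16}R)\big)\,e^{-\pi i\xi_1/2}.
\]
We estimate $\ip u{\phi_{\theta,p}}=\frac A2\int\hat u\,\omega\,e^{\pi ip\cdot\eta}\,d\eta$ by integration by parts.

For the system $t'$, only tiles with $|\theta|\le1$ meet $\supp\hat u$. Use the variables $(\eta_1-\theta\eta_2,\eta_2)=(R^{-t'}\xi_1,\xi_2/R)$. Apart from a linear phase, the integrand is then a bump on a box with sides $R^{b_1-t'}$ and $R^{b_2-1}$. For every $\nu$ this gives
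\[
|\ip u{\phi_{\theta,p}}|\lesssim R^{-\alpha/2}\jb{R^{b_1-t'}(p_1-R^{t'}/2)}^{-\nu}\jb{R^{b_2-1}(p_2+\theta p_1)}^{-\nu}.
\]
Since $R^{t'-b_1}R^{1-b_2}=R^\alpha$, all claims follow. For wavelets we use $b_1>0$ to see that the significant indices have $p_1\ge R/4$.

For the system $t$, there are $O(R^\alpha)$ tiles that meet $\supp\hat u$. In the shearlet case they satisfy $|\theta|\lesssim R^{s-t}$. On each of them the two factors $\chi$ have bounded derivatives in $\eta$. Therefore
\[
|\ip u{\phi_{\theta,p}}|\lesssim R^{-\alpha/2}\jb{p-p_\theta}^{-\nu},
\]
where $p_\theta=0$ for the Gabor system and $p_\theta=\frac12R^t(1,-\theta)$ for shearlets. As $|p_\theta|\lesssim R$, the claims follow again.
\end{proof}

\begin{Rem}\label{rem:mu}
By \eqref{eq:L1}, $\mu_c(\Lambda,\Phi_n;\Phi_m)\lesssim k_n\mu_{mn}$ whenever $|\Lambda|\le k_n$. For the converse put $D=|t_m-t_n|$, and take $u$ from Lemma \ref{lem:packet} with $|s-t_m|=\epsilon$. Expand the two entries of $1=\ip uu$ in the two systems. This yields an atom $\phi_i^m$ and a set $\Lambda'$ of at most $R^D$ indices with $\sum_{i'\in\Lambda'}|\ip{\phi_i^m}{\phi^n_{i'}}|\gtrsim R^{D/2-\epsilon}$. Under \eqref{eq:UP} we have $k_n\le R^D$, so the $k_n$ largest terms have sum $\gtrsim k_n\mu_{mn}R^{-\epsilon}$.
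\end{Rem}

\subsection{Proof of Theorem \ref{th:geo} and Corollary \ref{cor:phys}}

\begin{proof}[Proof of Theorem \ref{th:geo}]
\emph{Step 1: the upper bound.} We write $\lessapprox$ for an inequality up to a fixed power of $\log R$. By \eqref{eq:UP} there is $\delta>0$ such that, for large $j$,
\begin{equation}\label{eq:small}
k_nk_l\,A_n^2/A_l^2\le R^{-\delta}\qquad(n<l).
\end{equation}
Take $e_n$ and $\tau$ from Lemma \ref{lem:alg}, and put
\[
\alpha_n=A_n[e_n],\qquad\beta_n=A_n^{-1}\{e_n\},\qquad\alpha_{<l}=\sum_{n<l}\alpha_n,\qquad\beta_{>l}=\sum_{n>l}\beta_n.
\]
Lemma \ref{lem:tiles} gives
\[
\Big[\sum_{n<l}G_{ln}e_n\Big]\lessapprox A_l^{-1}\alpha_{<l},\qquad\Big\{\sum_{n>l}G_{ln}e_n\Big\}\lessapprox A_l\beta_{>l}.
\]
The same bounds hold in the maximum norm. We apply each of the three norms to \eqref{eq:entry}, use $|S_l|\le2k_l$, and absorb the term $G_{ll}e_l$ by Lemma \ref{lem:mask}. The result is
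\begin{align}
\|e_l\|_\infty&\lessapprox\tau+A_l^{-1}\alpha_{<l}+A_l\beta_{>l},\label{eq:sup}\\
\alpha_l&\lessapprox k_lA_l\tau+\alpha_{<l}+k_lA_l^2\beta_{>l},\label{eq:alpha}\\
\beta_l&\lessapprox k_lA_l^{-1}\tau+\beta_{>l}+k_lA_l^{-2}\alpha_{<l}.\label{eq:beta}
\end{align}

Fix $m$, and put $U=A_m^{-1}\alpha_{<m}$ and $U'=A_m\beta_{>m}$. Upward induction in \eqref{eq:alpha} gives
\[
\alpha_{<m}\lessapprox\sum_{n<m}\big(k_nA_n\tau+k_nA_n^2\beta_{>n}\big).
\]
For $l\le m$ we have $A_l\le A_m$ and $\alpha_{<l}\le\alpha_{<m}$. Downward induction in \eqref{eq:beta}, starting at $l=m$, therefore gives
\[
\beta_{>n}\lessapprox\beta_{>m}+\sum_{n<l\le m}k_lA_l^{-2}(A_m\tau+\alpha_{<m})\qquad(n<m).
\]
Insert the second bound into the first, divide by $A_m$, and use \eqref{eq:small}. We obtain
\[
U\lessapprox\mu_m\tau+R^{-\delta}(\tau+U+U').
\]

The inequalities \eqref{eq:small}, \eqref{eq:alpha} and \eqref{eq:beta} are preserved if we reverse the order of the components, replace each $A_l$ by $A_l^{-1}$, and exchange $\alpha$ with $\beta$. So $U'$ obeys the same bound. Adding the two bounds and absorbing the last term gives $U+U'\lessapprox(1+\mu_m)\tau$. By \eqref{eq:sup}, $\|e_m\|_\infty\lessapprox(1+\mu_m)\tau$. The sets $I_n$ have polynomial size, so Lemma \ref{lem:alg} yields
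\[
\E\|f_m^\star-f_m\|^2\lessapprox\sigma^2k_m(1+\mu_m^2).
\]

\emph{Step 2: the lower bound $\sigma^2k_m$.} Let $\epsilon>0$ be small. Use the tile $\theta=(0,3R/16)$ if $t_m=-1$, and $\theta=0$ otherwise. Then $\|a_{\theta,p}\|\asymp1$. Consider the indices
\[
p=(R/2,\ i\lceil R^\epsilon\rceil),\qquad1\le i\le R^{\kappa_m-2\epsilon}.
\]
They are central, because $\kappa_m<2$ by \eqref{eq:UP}. The corresponding functions $a_{\theta,p}$ have negligible mutual inner products. By \eqref{eq:atoms}, $(*)$ and \ref{F3}, we get $\cE_m\gtrsim\sigma^2R^{\kappa_m-2\epsilon}$.

\emph{Step 3: the lower bound $\sigma^2k_mk_n^2\mu_{mn}^2$.} Fix $n\ne m$ and a small $\epsilon>0$. By \eqref{eq:UP} there is $s$ strictly between $t_m$ and $t_n$ with $|s-t_m|=\kappa_m-\epsilon$. Let $u$ be given by Lemma \ref{lem:packet}, and put
\[
k=\lfloor R^{\kappa_n-\epsilon}\rfloor,\qquad\lambda=\frac{c\,\sigma k}{R^{|s-t_n|/2}\sqrt{\log R}}
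\]
with a small constant $c$. The spectrum of $u$ lies in the core, so $u$ is concentrated on $R^{\kappa_m}$ indices of $\Phi_m$. Hence $\lambda u\in\cC_m$ by $(*)$.

Since $W_0(\xi/R)=1$ on the spectrum of $u$, we also have $u=\sum_i\ip u{\phi_i^n}a_i$, where the $a_i$ are formed from $\Phi_n$. Up to a negligible error, this sum runs over finitely many central indices. We absorb the phases of the coefficients into the $a_i$ and put $v_i=\lambda|\ip u{\phi_i^n}|$. For small $c$, Lemma \ref{lem:packet} shows that Proposition \ref{prop:one} applies. Compare the two random images
\[
f_m=0,\quad f_n=\sum_iX_ia_i\qquad\text{and}\qquad f_m=\lambda u,\quad f_n=\sum_iX_i'a_i,
\]
whose other components vanish. In both cases $f_n\in\cC_n$, by \eqref{eq:atoms} and $(*)$. The laws of the data are within $3/10+o(1)$ in total variation. By \ref{F1},
\[
\cE_m\ge\frac{\lambda^2}{16}\gtrsim\frac{\sigma^2R^{\kappa_m+2\kappa_n-|t_m-t_n|-3\epsilon}}{\log R}.
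\]
Since $\epsilon$ is arbitrary, Steps 1--3 prove (i).

\emph{Step 4: proof of (ii).} Choose $s$ strictly between $t_m$ and $t_n$ with $|s-t_m|<\kappa_m$ and $|s-t_n|<\kappa_n$. By Lemma \ref{lem:packet} and $(*)$, the function $4\sigma R^{B/2}u$ lies in both $\cC_m$ and $\cC_n$ for large $j$. Assigning it to either component produces the same data. Now apply \ref{F1}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:phys}]
We use the systems $t=-1,0,1$ for texture, lines and points. Up to a constant in the first formula,
\[
\hat{\mathcal P}_y=R^{-1/2}W(\xi/R)|\xi|^{-1/2}e^{-2\pi iy\cdot\xi},\qquad
\hat{\mathcal L}_{a,c}=R^{-1/2}W(\xi/R)\,\hat w(\xi_1+a\xi_2)\,e^{-2\pi ic\xi_2}.
\]
The spectra of $\mathcal P_y$ and $\mathcal T_{\theta,p}$ lie in the respective cores, and $\hat{\mathcal L}_{a,c}$ is negligible outside the core of the system $t=0$. For this system $\xi_1+a\xi_2=\eta_1+(aR-\theta)\eta_2$, where $|\eta_2|\ge1/40$. Integration by parts in $\eta$ gives, for every $\nu$,
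\begin{gather*}
|\ip{\mathcal P_y}{\phi_{0,p}}|\lesssim\jb{p-2Ry}^{-\nu},\qquad
|\ip{\mathcal T_{\theta,p}}{\phi_{\theta',p'}}|\lesssim\one_{\{|\theta-\theta'|_\infty\le1\}}\jb{p-p'}^{-\nu},\\
|\ip{\mathcal L_{a,c}}{\phi_{\theta,p}}|\lesssim\jb{\theta-aR}^{-\nu}\jb{p_1}^{-\nu}\jb{p_2-2cR}^{-\nu}.
\end{gather*}
So each of these functions is concentrated on $R^{\epsilon/2}$ indices. By $(*)$, the three classes are contained in the classes of Theorem \ref{th:geo} with exponents $\kappa+\epsilon$, $\epsilon$ and $\epsilon$. For small $\epsilon$ conditions \eqref{eq:UP} and \eqref{eq:gap} hold, and the upper bounds follow.

The functions $\mathcal P_y$ and $\mathcal L_{0,0}$ have norm $\asymp1$. The functions $\mathcal T_{\theta,0}$ with $\theta\in2\Z^2\cap R\,\Omega$ are orthogonal and have norm $1/2$. Thus \ref{F3} gives lower bounds of order $\sigma^2$, $\sigma^2$ and $\sigma^2k$.

It remains to hide a line behind the texture. On the support of $W(\cdot/R)$ write $\hat w(\xi_1)=\sum_\theta\omega(\xi-\theta)^2\hat w(\xi_1)$, and expand $\omega(\xi-\theta)\hat w(\xi_1)$ in a Fourier series on $\theta+[-1,1]^2$. This gives
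\[
\mathcal L_{0,0}=\sum_{|\theta|_\infty\le R,\ |p|_\infty\le R}v_{\theta,p}\mathcal T_{\theta,p}+\text{negligible},\qquad|v_{\theta,p}|\lesssim R^{-1/2}\jb{\theta_1}^{-\nu}\jb p^{-\nu}.
\]
In particular $\|v\|_1\lesssim R^{1/2}$. We apply Proposition \ref{prop:one} and \ref{F1} to $\lambda\mathcal L_{0,0}$ as in Step 3 above, with $\lambda$ a small multiple of $\sigma k/\sqrt{R\log R}$. All coefficients involved are at most $\sigma k\le\sigma R^B$. Hence $\cE_{\rm lines}\gtrsim\sigma^2k^2/(R\log R)$.
\end{proof}

\section{Summary and conclusion}\label{sec:end}

We have determined how accurately a single component of a noisy and incomplete mixture can be recovered in two settings. For Gabor, shearlet and wavelet components at one scale, under \eqref{eq:UP} and \eqref{eq:gap}, the risk of the isolated component is multiplied by one plus the square of the cluster coherence, up to subpolynomial factors. For random orthonormal bases, with at least half of the dimensions observed and total sparsity at most $d/\log^7d$, the price is an additive term, known up to constants. The larger price in the geometric case comes from the wave packets of Lemma \ref{lem:packet}, which are as sparse in two systems at once as the uncertainty principle allows.

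Several questions remain open. We have no formula for arbitrary dictionaries. Theorem \ref{th:geo} does not determine the logarithmic factors, and it does not cover equality in \eqref{eq:UP}. Theorem \ref{th:bases} does not cover sparsity proportional to the dimension. Finally, we do not know whether a convex program of the kind proposed in \cite{Do} attains these risks throughout the stated ranges.

\end{document}
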